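# A SHORT PROOF THAT MINIMUM INFERENCE FROM NEARLY COMPLETE SAMPLES IS NP-HARD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fix $\epsilon>0$ and input and output alphabets of at least two symbols each. Angluin [1976] proved that it is NP-hard to find a smallest deterministic machine agreeing with a sample, even if the sample omits at most $N^\epsilon$ of the $N$ input strings up to some length. We give a short proof of this theorem by a direct reduction from graph 3-coloring. The sample is defined in one step, and the lower bound comes from splicing two strings.

The same proof gives her corollary for finite-language and definite machines. The same sample also gives her two theorems that finding a shortest compatible regular expression is NP-hard, with or without the star operator.

## CHAPTER 1. Introductory

### 1.1 Introduction

Suppose we know the responses of a finite-state machine to some inputs, and want a smallest machine that reproduces them. Gold [1978] showed that this problem is NP-hard. It can be solved in polynomial time if the given inputs are exactly the strings of length at most $k$ (Trakhtenbrot and Barzdin [1973]). Angluin [1976, Chapter 2, Theorem 4; see also 1978] showed that hardness returns when at most $N^\epsilon$ of these $N$ strings are left out. This is the theorem we reprove.

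The difficulty is that a nearly complete sample has size exponential in $k$. A polynomial-time reduction can therefore use only strings of logarithmic length. Angluin deals with this in four stages:

1. She designs a partially specified machine of logarithmic depth.
2. She gives a sample that forces all of its states to be distinct.
3. She encodes a normal form of SATISFIABILITY in its missing transitions and outputs, using five more families of strings.
4. She pads the machine and the sample to reach the exponent $\epsilon$.

We replace these stages by one family of strings, $uz^ru$, where $u$ and $z$ range over the binary names of the vertices of a graph and $r$ is a constant. We never need to determine the structure of a consistent machine or the exact size of a smallest one. It is enough to compare three states with four for each $z$ and each position away from the ends of the strings. Taking $r$ large makes the ends negligible, and also makes the sample nearly complete.

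### 1.2 Earlier Work

Lingg, de Oliveira Oliveira and Wolf [2024] give a short hardness proof for arbitrary binary samples. Dumitru, Yoshinaka and Shinohara [2026], building on Zhang [2020], give one for prefix-closed binary samples. The latter is the closest to ours in outline. Its strings consist of a vertex name, a long run of zeros and an edge name, and each color costs one chain of states. Both proofs use strings of at least linear length, so neither gives the nearly complete case.

Coloring reductions with strings of logarithmic length are also known. Kristensen and Miltersen [2006] reduce coloring to minimizing an ordered binary decision diagram for a partial truth table. Each color of an $n$-vertex graph costs $2n^2$ nodes there, so the idea of making a color expensive within logarithmic depth is already in their work. To reach Angluin's theorem from their result, one would still have to pass from diagrams to machines and pad the sample. Chalermsook, Laekhanukit and Nanongkai [2014] prove strong inapproximability for automata on samples of logarithmic-length strings, using graph products and the hardness of approximating the chromatic number.

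Our splicing step is the familiar "fooling set" argument; see Glaister and Shallit [1996]. Pitt and Warmuth [1993] treated automata and regular expressions together, for arbitrary samples. What we contribute is the particular sample and the short count that it allows.

## CHAPTER 2. Finding a Smallest Machine for a Nearly Complete Sample

### 2.1 Definitions, Notation

Fix finite input and output alphabets $U$ and $V$, each with at least two symbols. We name the symbols so that both alphabets contain 0 and 1. Write $U^{\le k}$ for the set of nonnull strings over $U$ of length at most $k$.

**Definition:** A *machine* is a completely specified deterministic Mealy automaton with one start state. For a nonnull input $w$, we write $M'(w)$ for the last symbol that the machine $M$ outputs on $w$.

**Definition:** A *sample* is a function $f$ from a finite set of nonnull input strings to $V$, whose domain is closed under taking nonnull prefixes. A machine $M$ *agrees* with $f$ if $M'(w)=f(w)$ throughout the domain.

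A sample may be given as a table or, as in Angluin [1976], as a list of input strings paired with output strings. Either form can be computed from the other in polynomial time.

**Definition:** A sample is *$\epsilon$-nearly complete* if, for some $k$, its domain is $U^{\le k}$ with at most $|U^{\le k}|^\epsilon$ strings removed.

### 2.2 The Nearly Complete Case is NP-Hard

**Theorem 1 (Angluin):** For every fixed $\epsilon>0$ and fixed alphabets with $|U|,|V|\ge2$, it is NP-hard to find a machine with the fewest states that agrees with a given $\epsilon$-nearly complete sample.

The only outside fact we use is that deciding whether a simple graph is 3-colorable is NP-complete (Garey, Johnson and Stockmeyer [1976]).

#### Encoding a Graph

Fix an integer $r\ge\max\{14,\,3/\epsilon\}$. Given a graph $G$, add isolated vertices until the number of vertices is the next power of two, $n=2^\ell$ with $\ell\ge2$. Identify the vertex set with $X=\{0,1\}^\ell$. Put $k=(r+2)\ell$, so that $k\ge16\ell$ and $\epsilon k\ge3\ell$. Define two sets of strings of length $k$:

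$$P=\{uz^ru \mid u,z\in X\},$$

$$A=\{uz^rv \mid u,z,v\in X,\ u \text{ is not adjacent to } v\}.$$

No vertex is adjacent to itself, so $P\subseteq A$. The sample is

$$f(w)=\begin{cases}1&\text{if } w\in P,\\ 0&\text{if } w\in U^{\le k}-A,\end{cases}$$

with $f$ undefined on $A-P$.

**Claim:** Some machine with at most $3nk$ states agrees with $f$ if and only if $G$ is 3-colorable.

**Proof:** ($\Rightarrow$) Let $M$ agree with $f$. For each $z\in X$ and each $i$ with $2\ell\le i\le k-2\ell$, color the vertices of $G$ with states of $M$:

$$c_{i,z}(u)=\text{the state of $M$ after the first $i$ symbols of } uz^ru .$$

Suppose that $c_{i,z}(u)=c_{j,y}(v)$, where $i\le j$. Let $w$ consist of the first $i$ symbols of $uz^ru$ followed by the last $k-j$ symbols of $vy^rv$. Then $M'(w)=M'(vy^rv)=1$ and $|w|\le k$, so $w\in A$. All strings of $A$ have length $k$, so $i=j$. Moreover $w$ begins with $uz$ and ends with $yv$, so $z=y$ and $u$ is not adjacent to $v$.

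Thus every $c_{i,z}$ is a proper coloring, and colorings with different indices $(i,z)$ use disjoint sets of states. If $G$ is not 3-colorable, each of these $n(k-4\ell+1)$ colorings uses at least four states. Since $k\ge16\ell$, the number of states of $M$ is then at least

$$4n(k-4\ell+1)\ \ge\ 3nk+4n. \tag{1}$$

($\Leftarrow$) Let $c$ be a proper 3-coloring of $G$, and put

$$L=\{uz^rv\mid u,z,v\in X,\ c(u)=c(v)\}.$$

Then $P\subseteq L\subseteq A$. It therefore suffices to build a machine whose last output is 1 on $L$ and 0 elsewhere. The machine has a dead state, which it never leaves. Every other state records the number $i<k$ of symbols read, together with the following data.

| Symbols read | Data kept |
|---|---|
| $0\le i<\ell$ | the part of $u$ read so far |
| $\ell\le i<2\ell$ | $c(u)$ and the part of $z$ read so far |
| $2\ell\le i<k-\ell$ | $c(u)$ and $z$ |
| $k-\ell\le i<k$ | $c(u)$ and the part of $v$ read so far |

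In the third phase, $i$ tells the machine which symbol of $z$ to expect, and a mismatch sends it to the dead state. Any symbol other than 0 or 1 also sends it there, as does the $k$-th symbol of the input. The output is 1 when the $k$-th symbol completes a $v$ with $c(v)=c(u)$. Every other output is 0.

For each $i$ the data take at most $3n$ values, and for $i=0$ just one. Counting the dead state, the machine has at most $3n(k-1)+2\le3nk$ states. $\square$

#### Analysis

All the omitted strings have length exactly $k$, so the domain of $f$ is closed under nonnull prefixes. The number omitted is at most

$$|A|\le n^3=2^{3\ell}\le2^{\epsilon k}\le|U^{\le k}|^\epsilon ,$$

so $f$ is $\epsilon$-nearly complete. Finally,

$$|U^{\le k}|\le2|U|^k=2n^{(r+2)\log_2|U|}.$$

Since $r$ and $U$ are fixed, $f$ can be written down in polynomial time. By the Claim, the size of a smallest machine agreeing with $f$ tells us whether $G$ is 3-colorable. This proves Theorem 1. $\square$

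### 2.3 Restricted Machines

**Definition:** A machine with output alphabet $\{0,1\}$ is *finite-language* if $M'(w)=1$ for only finitely many $w$. A machine is *definite* if, for some $d$, the value $M'(w)$ for $|w|\ge d$ depends only on the last $d$ symbols of $w$.

**Corollary:** Theorem 1 also holds for finding a smallest definite machine and, when $V=\{0,1\}$, a smallest finite-language machine.

**Proof:** The bound (1) applies to all machines. The machine built from a 3-coloring has $M'(w)=0$ whenever $|w|>k$, so it is of the required type. $\square$

## CHAPTER 3. Finding a Shortest Regular Expression for the Same Sample

This chapter is not needed for Theorem 1. It shows that the same construction proves Theorems 2 and 3 of Angluin [1976, Chapter 3]. Those theorems have separate reductions there, and the second rests on a case analysis that fills an appendix.

### 3.1 Definitions, Conventions

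**Definition:** *Regular expressions* are built from the letters of $U$ and the symbols for the null string and the empty set, using concatenation, union ($\vee$) and star. The *length* of an expression counts all its symbols except parentheses and concatenation signs.

**Definition:** Let $V=\{0,1\}$. An expression is *compatible* with a sample $f$ if its language contains every string with $f(w)=1$ and no string with $f(w)=0$.

We use one standard fact (McNaughton and Yamada [1960], Glushkov [1961]). If an expression has $m$ occurrences of letters, then its language is accepted by a nondeterministic automaton with $m+1$ states and no null moves.

### 3.2 Hardness With and Without Star

**Theorem 2:** For every fixed $\epsilon>0$ and fixed alphabet with $|U|\ge2$, it is NP-hard to find a shortest regular expression compatible with a given $\epsilon$-nearly complete sample. The same holds for expressions without star.

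**Proof:** Take the sample $f$ of Section 2.2. We show that every compatible expression has length greater than $3nk$ if $G$ is not 3-colorable, and that otherwise some compatible expression without star has length at most $3nk$.

Suppose $G$ is not 3-colorable, and let $E$ be compatible with $f$. Take a nondeterministic automaton for $E$ with at most $|E|+1$ states and no null moves. Choose one accepting path for each string of $P$, and let $c_{i,z}(u)$ be the state after $i$ steps of the path for $uz^ru$. If $c_{i,z}(u)=c_{j,y}(v)$ with $i\le j$, joining the two paths at this state shows that the spliced string $w$ is accepted, so again $w\in A$. The derivation of (1) used nothing else about $M$. Hence $|E|+1\ge3nk+4n$, and $|E|>3nk$.

Now suppose $G$ has a proper 3-coloring. The language $L$ of Section 2.2 is denoted by

$$\bigvee_C\ \Big(\bigvee_{u\in C}u\Big)\Big(\bigvee_{z\in X}z^r\Big)\Big(\bigvee_{v\in C}v\Big),$$

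where $C$ runs over the nonempty color classes and each $z^r$ is written out in full. This expression is compatible with $f$ and has no star. It lists $2n$ strings of length $\ell$ and at most $3n$ strings of length $r\ell$, and it has fewer union signs than listed strings. Since $\ell\ge2$, its length is at most

$$2n(\ell+1)+3n(r\ell+1)=3nk-4n\ell+5n\le3nk. \qquad\square$$

## CHAPTER 4. Summary

In Chapter 2 we proved Angluin's theorem on nearly complete samples for every fixed $\epsilon>0$ and all fixed alphabets of at least two symbols, together with its corollary for finite-language and definite machines. The hard samples are complete through length $k-1$, and omit only strings of the greatest length $k$.

In Chapter 3 the same sample and the same threshold $3nk$ gave hardness for regular expressions, with or without star, again on nearly complete samples. We have not treated Angluin's separate results on other classes of expressions, such as those without union, or on "most likely" expressions.
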